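# The cost of advice in the fork network for Kolmogorov complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Romashchenko's algorithmic version of Wolf's theorem, a fixed number of senders encode strings of total length $n$, and each of them receives $O(\log n)$ bits of advice. We study how far this advice can be reduced when every sender knows its own rate. For two incompressible strings with mutual information $I$, and rates at least $I$, advice of $h_1$ and $h_2$ bits forces a worst-case loss of order $2^{-h_1-h_2}I$ in the total rate. We prove a corresponding lower bound for any fixed number of senders and a family of complexity profiles given by parity checks. We also prove a coding theorem for arbitrary strings. On these profiles, and for rates not smaller than the sizes of the checks, it matches the lower bound up to $O(\log n)$ in the rates and $O(\log(h+2))$ in the advice, where $h=O(\log n)$ is the total advice. Thus the advice of different senders adds up. When the senders do not know their rates, the best constant in the bound $C\log n$ on a sender's advice is $2$, up to lower-order terms.

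## 1. Introduction: advice in the Slepian–Wolf coding scheme

Slepian and Wolf [SW73], and Wolf [Wo74] for many sources, showed that correlated sources can be encoded separately with no loss of rate. Muchnik [Mu02] proved an analogue for individual strings in the case of one sender and a receiver with side information. Romashchenko extended it to the fork network, where $k$ senders write to one receiver.

*Notation:* $K$ is plain Kolmogorov complexity, logarithms are binary, and $[k]=\{1,\dots,k\}$. For $W\subset[k]$ we write $\neg W$ for the complement, $a_W$ for the tuple of the $a_j$ with $j\in W$, and $a$ for the whole tuple. For numbers $r_j$ we put $r(W)=\sum_{j\in W}r_j$. The total length of the strings is $n\ge2$. Constants may depend on $k$.

**Theorem 1 ([Ro16]).** *For every $k$ there is a constant $C_0$ with the following property. If*
$$r(W)\ge K(a_W|a_{\neg W})+\log n$$
*for all nonempty $W$, then there are messages $a'_1,\dots,a'_k$ with $|a'_j|\le r_j$, $K(a'_j|a_j)\le C_0\log n$ and $K(a|a')\le C_0\log n$.*

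The inequalities on the rates, which we call *Wolf's inequalities*, are also necessary up to $O(\log n)$. The term $K(a'_j|a_j)$ is the *advice* of sender $j$. It has no counterpart in Wolf's theorem, and we ask how small it can be.

Later work replaced advice by random bits and made the encoders efficient [Zi17, BZ19]. These schemes still use at least logarithmically many bits for each sender. The lower bounds that we know concern a single encoder:

- Vereshchagin and Vyugin [VV02] limited the randomness that can be extracted from a string with bounded advice. Zimand [Zi11] gave a complementary upper bound.
- Bauwens, Makhlin, Vereshchagin and Zimand [BMVZ13] proved that a total computable list containing an almost shortest program must have quadratic size.
- Bauwens and Zimand [BZ19, Proposition 1.4] proved a trade-off between the overhead of a compressor and its number of random bits.

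These results might suggest that every sender needs about $\log n$ bits. With several senders this is false. We show that the lower bound applies to the *sum* of the advice over each dependent group of senders, and that this sum can be divided among the group in any way. Our lower bounds are stated in terms of $K$, so they cover encoders that do not halt on wrong advice.

## 2. Fork networks with bounded advice

For disjoint sets $R$ and $Z$, the *deficiency* of $R$ given $Z$ is
$$d(R|Z)=\sum_{j\in R}|a_j|-K(a_R|a_Z).$$
It measures how far $a_R$ is from being random given $a_Z$.

A lower bound cannot hold for every tuple, since two equal strings are easy to encode. We therefore fix the complexities of all subtuples and look for the worst tuple with these complexities.

**Definition 1.** Let $n_j$ ($j\in[k]$) and $m_E$ ($E\subset[k]$, $|E|\ge2$) be nonnegative integers with $\sum_{E\ni j}m_E\le n_j$. They define the *parity profile*
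$$P(Y)=\sum_{j\in Y}n_j-\sum_{E\subset Y}m_E .$$
A tuple *has profile $P$* if $|a_j|=n_j$ and $K(a_Y)=P(Y)+O(\log n)$ for all $Y$.

The function $P$ is monotone. To realize it, reserve for each $E$ a separate segment of $m_E$ bits in every $a_j$ with $j\in E$. Require these segments to add up to zero modulo 2, and take an incompressible solution of the resulting linear system. Every pair of incompressible strings has a parity profile, in which $m_{\{1,2\}}$ is the mutual information.

**Theorem 2 (main result).** *For every $k$ there is a constant $c$ with the following properties.*

*(i) [The necessary condition.] Let $P$ be a parity profile, let $r_j,h_j\le n$ be nonnegative integers, and let $\pi$ be the list of all the numbers $n_j,m_E,r_j,h_j$. Fix sets $W$ and $E$ with $|E|\ge2$ and $R=E\cap W\neq\emptyset$, and put $\mu=\min\{m_E,\ \min_{j\in R}r_j\}$. There is a tuple $a$ with profile $P$, with precision $c\log n$, such that all messages with $|a'_j|\le r_j$ and $K(a'_j|a_j,\pi)\le h_j$ satisfy*
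$$r(W)+h(\neg W)+K(a|a')\ \ge\ K(a_W|a_{\neg W})+2^{-h(R)-k-2}\mu-c\log n .$$

*(ii) [The sufficient condition.] Let $a_1,\dots,a_k$ be arbitrary strings, let $r_j,h_j$ be nonnegative integers, and put $h=h([k])$. Assume that for all $\emptyset\ne R\subset W\subset[k]$,*
$$r(W)\ \ge\ K(a_W|a_{\neg W})+2^{-h(R)}d(R|\neg W)+c\log n .$$
*Then there are messages with*
$$|a'_j|\le r_j,\qquad K(a'_j|a_j,r_j)\le h_j+c\log(h+2),\qquad K(a|a')\le c\log n .$$

**Remark 1.** For a tuple with profile $P$, the deficiency $d(R|\neg W)$ equals, up to $O(\log n)$, the sum of $m_E$ over all $E$ with $\emptyset\ne E\cap W\subset R$. Suppose that all rates are at least $\max_E m_E$, and that the senders and the receiver have $O(\log n)$ bits of advice. Then both parts of the theorem reduce to the same system:
$$r(W)\ \ge\ K(a_W|a_{\neg W})+2^{-h(E\cap W)}m_E\qquad\text{whenever }E\cap W\ne\emptyset .$$
So this system describes the rates admissible for all tuples with profile $P$, up to $O(\log n)$ in the rates and $O(\log(h+2))$ in the advice of each sender.

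**Example 1.** For two incompressible strings with mutual information $I$ the system reads
$$\begin{aligned}r_1&\ge K(a_1|a_2)+2^{-h_1}I,\\ r_2&\ge K(a_2|a_1)+2^{-h_2}I,\\ r_1+r_2&\ge K(a_1,a_2)+2^{-h_1-h_2}I.\end{aligned}$$
Take strings of length $2m$ with $I=m$, and rates $1.5m+O(\log n)$. The threshold is $h_1+h_2=\log n$, up to $O(\log\log n)$. In particular, about $\frac12\log n$ bits per sender are enough.

The scheme behind this example has three steps. The first sender uses constant advice to shorten its string to $1.5m+\sqrt m$ bits. The second spends $\frac12\log n$ bits to reach its rate. The first then spends $\frac12\log n$ bits to remove the remaining $\sqrt m$ bits.

For more senders, the total advice is given by a fractional covering problem.

**Corollary 1.** *Fix a nonempty family $\mathcal H$ of subsets of $[k]$ of size at least two, reals $\gamma_j\ge0$, and a large enough constant $C$. For $m$ divisible by $k!$, let $P$ be the parity profile with $n_j=2^km$, with $m_E=m$ for $E\in\mathcal H$, and with $m_E=0$ otherwise. Put*
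$$r_j=n_j-\sum_{E\in\mathcal H,\ E\ni j}\frac m{|E|}+\lceil C\log n\rceil .$$
*As $m\to\infty$, the following are equivalent:*

*(a) Every tuple with profile $P$ (with precision $c\log n$) has messages with $|a'_j|\le r_j$, $K(a'_j|a_j,r_j)\le(\gamma_j+o(1))\log n$ and $K(a|a')=O(\log n)$.*

*(b) $\gamma(E)\ge1$ for every $E\in\mathcal H$.*

The sum of these rates is optimal up to $O(\log n)$. The least total advice that achieves them is $(\tau^*+o(1))\log n$, where $\tau^*$ is the fractional vertex cover number of $\mathcal H$. For example, if $\mathcal H$ consists of all $t$-element sets, then the least total is obtained by giving each sender about $\frac1t\log n$ bits.

In Theorem 1 the senders are not told their rates. In that setting we find the best constant for the senders' advice.

**Corollary 2.** *For a large enough constant $c$ the following hold.*

*(a) If Wolf's inequalities hold with margin $c\log n$, then there are messages with $|a'_j|\le r_j$, $K(a'_j|a_j)\le2\log n+O(\log\log n)$ and $K(a|a')=O(\log n)$.*

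*(b) For every $n$ and every integer $\Delta\ge c\log n$ there are $n$-bit strings $a,b$ such that every $z$ with $|z|\le K(a|b)+\Delta$ and $K(a|z,b)\le\Delta$ satisfies*
$$K(z|a)\ge2\log(n/\Delta)-c.$$

Hence the senders' constant cannot be less than $2$ in Muchnik's theorem, or in Theorem 1 with $k\ge2$, however large the other constants are. Part (b) is the analogue for partial encoders of the quadratic bound in [BMVZ13].

## 3. Proof of Theorem 2

### 3.1. The necessary condition

We construct a tuple for which every available combination of messages is compressible. Placing all neighbours of many vertices inside a sparse random set is the idea of the degree bound for dispersers [RT00]. Here the sparse set lies in a product of message spaces, and the construction must preserve the complexities of all subtuples.

**Lemma 1.** *For every $k$ there is $\varepsilon>0$ with the following property. Let $P$ be a parity profile, let $|E|\ge2$, and let $\emptyset\ne R\subset E$. Let $\delta$, $D_j$ and $r_j\le n$ ($j\in R$) be positive integers such that, with $D=\prod_{j\in R}D_j$,*
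$$4\delta D\le\min\{m_E,\ \min_{j\in R}r_j\}.$$
*For $j\in R$ and $x\in\{0,1\}^{n_j}$ let $L_j(x)$ be a list of at most $D_j$ strings of length at most $r_j$. Assume that one program of length $O(\log n)$ enumerates all the lists. Let $N_j\subset\{0,1\}^{n_j}$ ($j\in R$) be arbitrary sets of density at most $\varepsilon$.*

*Then there is a tuple $a$ with profile $P$ and with $a_j\notin N_j$ for $j\in R$, such that for all choices of $z_j\in L_j(a_j)$,*
$$K(z_R|a_{E\setminus R})\le r(R)-\delta+O(\log n).\tag{1}$$

**Proof.** Put $M=2^{k+2}(3^k+1)$ and $\varepsilon=1/(16kM)$.

*Making the lists computable.* For each $j$, round the number of pairs $(x,z)$ with $z\in L_j(x)$ down to a multiple of $\varepsilon2^{n_j}$. Since $D_j\le n$, the result is described by $O(\log n)$ bits. Stop the enumeration when that many pairs have appeared. The resulting lists are incomplete for at most a fraction $\varepsilon$ of the strings $x$. Add these strings to $N_j$, whose density is now at most $2\varepsilon$. From now on we use the truncated lists. Their whole table has complexity $O(\log n)$.

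*Removing popular messages.* Call $z$ *popular for $j$* if it lies in $L_j(x)$ for more than a fraction $2^{\delta-r_j}$ of all $x$. There are at most $D_j2^{r_j-\delta}$ such strings, so each has complexity at most $r_j-\delta+O(\log n)$. Thus (1) holds whenever some $z_j$ is popular for $j$. Delete the popular strings from the lists.

*The random construction.* A *cell* is a pair $(z_R,b_{E\setminus R})$ with $|z_j|\le r_j$ and $|b_j|=n_j$. The cells *of* a tuple $b_E$ are the pairs $(z_R,b_{E\setminus R})$ with $z_j\in L_j(b_j)$ for all $j\in R$. Their number $u(b_E)$ is at most $D$. Make the following choices independently.

- Each cell is *open* with probability $2^{-\delta}$.
- Each $b_E$ is *marked* with probability $2^{-m_E+\delta u(b_E)}$. This is at most $1$.
- For $E'\ne E$ with $|E'|\ge2$, each $b_{E'}$ is marked with probability $2^{-m_{E'}}$.

For $X\subset[k]$, call $b_X$ *accepted* if $b_{E'}$ is marked for all $E'\subset X$ with $|E'|\ge2$ and, in case $E\subset X$, all cells of $b_E$ are open. This event has probability exactly $2^{-\sum_{E'\subset X}m_{E'}}$. So the expected number of accepted $k$-tuples is $2^{P([k])}$.

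*Counting extensions.* Fix a $k$-tuple $a$ and condition on its being accepted. For $Y\subset X$ let $T_{X,Y}(a)$ be the number of accepted $b_X$ with $b_Y=a_Y$. We claim that its conditional expectation is at most $2^{k+1}2^{P(X)-P(Y)}$.

Group the tuples $b_X$ by the exact set $Y'\supset Y$ of coordinates on which they agree with $a$. For $E'\not\subset Y'$, the mark of $b_{E'}$ is independent of the conditioning. If there were no shared cells, the group would therefore contribute at most $2^{P(X)-P(Y')}$.

Shared cells change this estimate only if $E\subset X$ and $E\not\subset Y'$. They then multiply the probability of acceptance by at most $2^{\delta D}$. If some member of the group shares a cell with $a$, then $E\setminus R\subset Y'$, so we can fix an index $j\in R\setminus Y'$. Sharing a cell requires $L_j(b_j)\cap L_j(a_j)\ne\emptyset$. As no popular strings remain, this holds for at most a fraction $D_j2^{\delta-r_j}$ of all $b_j$. The contribution of the group is therefore at most
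$$2^{P(X)-P(Y')}\bigl(1+D_j2^{\delta-r_j+\delta D}\bigr)\le2\cdot2^{P(X)-P(Y)} .$$
Here we used $r_j\ge4\delta D$ and the monotonicity of $P$. There are at most $2^k$ groups, and the claim follows.

Let $T(a)$ be the number of open cells whose second component is $a_{E\setminus R}$. Its conditional expectation is at most
$$D+2^{r(R)+k-\delta}\le2^{k+1}2^{r(R)-\delta}.$$

*Choosing the tuple.* Call $a$ *regular* if it is accepted and
$$T(a)\le M2^{r(R)-\delta},\qquad T_{X,Y}(a)\le M2^{P(X)-P(Y)}\quad\text{for all }Y\subset X.$$
There are $3^k+1$ inequalities here. By Markov's inequality, an accepted tuple is regular with conditional probability at least $1/2$. So some outcome of the random choices has at least $2^{P([k])-1}$ regular tuples. The first such outcome can be found by exhaustive search, and has complexity $O(\log n)$. Fix it.

Since $P(\{j\})=n_j$, at most $M2^{P([k])-n_j}$ regular tuples have a given $j$-th coordinate. Hence at most $2\varepsilon kM2^{P([k])}=2^{P([k])-3}$ of them have a coordinate in one of the sets $N_j$. Fewer than $2^{P([k])-3}$ tuples have complexity less than $P([k])-3$. Choose a regular tuple $a$ of neither kind.

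The bounds on $T_{Y,\emptyset}(a)$ and $T_{[k],Y}(a)$ give
$$K(a_Y)\le P(Y)+O(\log n),\qquad K(a|a_Y)\le P([k])-P(Y)+O(\log n).$$
Together with $K(a)\ge P([k])-3$, this shows that $a$ has profile $P$. Finally, all cells of $a_E$ are open, so the bound on $T(a)$ gives (1). $\square$

**Proof of Theorem 2(i).** Put
$$L_j(x)=\{z:\ |z|\le r_j,\ K(z|x,\pi)\le h_j\},\qquad D_j=2^{h_j+1},\qquad\delta=\lfloor\mu/(4D)\rfloor .$$
Then $\delta\ge2^{-h(R)-k-2}\mu-1$. If $\delta>0$, take the tuple from Lemma 1. If $\delta=0$, then (1) is trivial, and we take any tuple with profile $P$.

We have $E\setminus R\subset\neg W$. Given $a_{\neg W}$, describe the messages $a'_R$ by (1), write out the messages $a'_{W\setminus R}$, and obtain $a'_{\neg W}$ from $\pi$ and the advice of the remaining senders. This gives
$$K(a_W|a_{\neg W})\le\bigl(r(R)-\delta\bigr)+r(W\setminus R)+h(\neg W)+K(a|a')+O(\log n).\qquad\square$$

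### 3.2. The sufficient condition

Each sender will shorten its string in several steps. One step is provided by the next lemma. It is a version of the known construction of condensers from random graphs [RT00, CRVW02], translated into complexities as in [MRS11, Zi11]. The main work lies in scheduling the steps.

**Lemma 2.** *Fix $q$. Let $|x|=\ell\le n$, let $0\le\ell'\le\ell$ and $0\le g\le n$, and let $z_1,\dots,z_q$ be any strings. Put $d_i=\ell-K(x|z_i)$. There is a string $x'$ of length $\ell'$ such that $K(x'|x,\ell',g)\le g+O(1)$ and, for every $i$,*
$$\ell'-K(x'|z_i)\le\max\{d_i-(\ell-\ell'),\ 2^{-g}d_i\}+O(\log n).$$

**Proof.** Put $p=2^g$ and choose $qp$ independent random functions $\{0,1\}^\ell\to\{0,1\}^{\ell'}$. For nonempty $T\subset\{0,1\}^{\ell'}$, let $G(T)$ be the set of strings sent into $T$ by at least $p$ of the functions. The size of $G(T)$ is a binomial variable with mean at most
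$$\nu_T=2^\ell\bigl(3q|T|2^{-\ell'}\bigr)^p.$$
The expectation of $2^{|G(T)|}$ is at most $\exp(\nu_T)\le2^{2\nu_T}$. So the inequality
$$|G(T)|\le2\nu_T+(\ell'+2)|T|$$
fails with probability at most $2^{-(\ell'+2)|T|}$. The sum of these probabilities over all $T$ is at most $1/3$. Fix the first family of functions for which the inequality always holds.

For a large constant $C$ put
$$u=\bigl\lfloor\min\{K(x|z_i),\ \ell'-d_i/p\}-C\log n\bigr\rfloor,\qquad T=\{y\in\{0,1\}^{\ell'}:K(y|z_i)<u\}.$$
Suppose that $x\in G(T)$. Since $|T|<2^u$,
$$|G(T)|\le2^{K(x|z_i)}\,n^{-C}(6q+n+2).$$
The set $G(T)$ can be enumerated given $z_i$ and $O(\log n)$ bits, where the constant does not depend on $C$. For large $C$ this gives a description of $x$ shorter than $K(x|z_i)$, which is impossible.

Thus each $z_i$ rules out fewer than $p$ functions. Let $x'$ be the value at $x$ of a function that is not ruled out. $\square$

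**Conventions.** Suppose that part (ii) fails for each $c=1,2,\dots$, and choose a counterexample for each $c$. All quantities now become sequences indexed by $c$. We write

- $F\lesssim G$ if $F$ is at most a constant times $G$ for all large $c$;
- $F\asymp G$ if $F\lesssim G$ and $G\lesssim F$;
- $F\ll G$ if $F/G\to0$.

All hidden constants are independent of $c$. We pass to a subsequence finitely many times. This lets us assume that each comparison we make gives either $F\ll G$ or $F\gtrsim G$, and that the sets of senders we define do not depend on $c$. We shall construct messages that satisfy the conclusion with constants independent of $c$, which is a contradiction.

A sender with $r_j\ge|a_j|$ transmits $a_j$ itself. We remove these senders and add their strings to the condition in all slacks and deficiencies below. Complements are taken among the remaining senders.

A *state* consists of strings $x_j$ of lengths $r_j+e_j$, with *excesses* $e_j\ge0$, and of *budgets* $D_j\ge1$, which are powers of two. Put $D_R=\prod_{j\in R}D_j$. Deficiencies refer to the current strings. The *slack* of a set is
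$$s(W)=r(W)-K(x_W|x_{\neg W}),\qquad s(\emptyset)=0 .$$
We maintain the following property.

**Invariant.** *For all $\emptyset\ne R\subset W$ we have $\log n\ll s(W)$ and $d(R|\neg W)\lesssim D_R\,s(W)$.*

Initially $x_j=a_j$ and $D_j=2^{\min\{h_j,\lceil\log n\rceil\}}$. The invariant holds by the hypothesis, since deficiencies are at most $n$. Our goal is to make all excesses zero.

By the Kolmogorov–Levin theorem, the following hold up to $O(\log n)$:
$$d(R|\neg W)=e(R)+s(W)-s(W\setminus R)\qquad(R\subset W),\tag{2}$$
$$s(V\cup W)+s(V\cap W)\le s(V)+s(W),\tag{3}$$
$$d(R\cup R'|Z)=d(R|Z)+d(R'|Z\cup R).\tag{4}$$
With the same precision, $d$ is nonnegative and nondecreasing in both arguments. So (2) implies that $d(R|\neg W)$ and $s(W\setminus R)$ are both at most $e(R)+s(W)+O(\log n)$.

**Moves.** Let $0\le t\le e_j$, and let $F\le D_j$ be a power of two. The *move* $(j,t,F)$ divides $D_j$ by $F$ and replaces $x_j$ by the string from Lemma 2. We apply the lemma with $\ell'=r_j+t$, with $2^g=F/\eta$, and with all the conditions $x_Z$, $j\notin Z$. Here $\eta<1$ is a constant power of two, which we may choose as small as we like for each move. Using primes for the new state, we have
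$$d'(j|Z)\le\max\{d(j|Z)-(e_j-t),\ \eta\,d(j|Z)/F\}+O(\log n).\tag{5}$$
Also $K(x'_j|x_j)=O(\log n)$. By this and (4), *no deficiency grows by more than $O(\log n)$ in a move.*

Call the move *safe* if $d(j|\neg W)\lesssim F\cdot(t+s(W))$ for all $W\ni j$.

**Lemma 3.** *For a safe move with small enough $\eta$, we have $K(x|x')=O(\log n)$, and for all nonempty $V$,*
$$\min\{s(V),\ t+s(V\cup\{j\})\}\ \lesssim\ s'(V)\ \le\ s(V)+O(\log n).$$

**Proof.** Choose $\eta$ so that $\eta\,d(j|\neg W)/F\le(t+s(W))/2$ for all $W\ni j$.

For $W=\{j\}$, relations (2) and (5) give $d'(j|\neg W)\le t+s(W)+O(\log n)$. This says that $K(x'_j|x_{\neg W})\ge K(x_j|x_{\neg W})-O(\log n)$. Since $x'_j$ is simple given $x_j$, we get $K(x|x')=O(\log n)$. It follows that $s'(V)=s(V)+O(\log n)$ whenever $j\in V$.

If $j\notin V$, put $W=V\cup\{j\}$. By (2) and (5), up to $O(\log n)$,
$$s'(V)=t+s(W)-d'(j|\neg W)\ge\min\{s(V),\ (t+s(W))/2\}.$$
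The logarithmic error is negligible by the invariant. The upper bound on $s'(V)$ holds because the new condition $x'_j$ is simple given the old one. $\square$

**One stage of the schedule.** Let $\lambda=\max_je_j>0$. We use the following terms.

- A sender is *long* if $e_j\gtrsim\lambda$, and *short* otherwise.
- A sender is *rich* if $D_j\gg1$, and *poor* otherwise.
- A set $W$ is *tight* if $s(W)\ll\lambda$.

By (3), tight sets are closed under unions and intersections. By (2), deleting a short sender from a tight set leaves it tight. We consider two cases.

*Case 1: some long sender $j$ belongs to no tight set.* Make the move $(j,0,1)$. It is safe, because $e_j\lesssim s(W)$ for all $W\ni j$. For $j\notin V$ we have
$$s(V)\le e_j+s(V\cup\{j\})+O(\log n)\lesssim s(V\cup\{j\}).$$
By Lemma 3 all slacks keep their order of magnitude. So the invariant is preserved, and $e_j$ becomes zero.

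*Case 2: every long sender belongs to a tight set.* Now $\log n\ll\lambda$. Divide the long senders into *blocks*: two of them are in the same block if they belong to the same tight sets.

For any tight sets $V\subset W$, there is a chain of tight sets from $W$ down to $V$ in which each step deletes one short sender or one block. Indeed, take a maximal chain, with consecutive members $X'\subset X$. If $X\setminus X'$ contains a short sender, then it contains nothing else. Otherwise it is a union of blocks. If a tight set $Y$ separated two of these blocks, then $(Y\cap X)\cup X'$ would refine the chain.

For a block $B$, consider the pairs $Q\subset W$ such that $W$ and $W\setminus Q$ are tight and the set of long senders in $Q$ is exactly $B$. Define
$$\sigma_B=\min\ D_{Q\setminus B}\,s(W),$$
where the minimum is over these pairs. The chains above provide a pair with $Q=B$, so $\sigma_B\ll\lambda$. For a minimizing pair, the invariant and (2) give
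$$D_B\sigma_B=D_Q\,s(W)\gtrsim d(Q|\neg W)\gtrsim\lambda.$$

List the senders of $B$ with the poor ones first and the rich ones after them, each group in increasing order of indices. Let $I_B$ be the longest initial segment, possibly empty, with $D_{I_B}\sigma_B\ll\lambda$. Put $I=\bigcup_BI_B$. The senders in $I$ are *free*, and the other long senders are *paying*. All paying senders are rich. Each block has a paying sender, and the first one, $j$, satisfies
$$D_{I_B}D_j\,\sigma_B\gtrsim\lambda.\tag{6}$$

Let $t$ be the least power of two that is at least each of the numbers
$$s(W)\ \ (W\text{ tight}),\qquad e_j\ \ (j\text{ short}),\qquad\lambda/D_j\ \ (j\text{ paying}),\qquad D_{I_B}\sigma_B\ \ (B\text{ a block}).\tag{7}$$
Then $\log n\ll t\ll\lambda$. The next lemma says that the free senders are nearly independent at the scale $t$.

**Lemma 4.** *For every tight set $W$ we have $d(W\cap I|\neg W)\lesssim t$.*

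**Proof.** Follow a chain from $W$ to $\emptyset$. By (4) and monotonicity, it is enough to bound $d(I_B|\neg X)$ for a tight set $X\supset B$.

Let $Q\subset W_0$ attain $\sigma_B$. Put $V=W_0\setminus Q$ and $A=I_B\cup(Q\setminus B)$. The sets $V$ and $V\cup B$ are tight, and
$$W_0\setminus A=\bigl((X\setminus I_B)\cap(V\cup B)\bigr)\cup V.$$
Applying (3) twice gives $s(W_0\setminus A)\le s(X\setminus I_B)+O(t)$. Hence, by (2) and the invariant,
$$d(I_B|\neg X)\le d(A|\neg W_0)+O(t)\lesssim D_A\,s(W_0)+t=D_{I_B}\sigma_B+t\lesssim t.\qquad\square$$

Choose a constant $\kappa>0$ such that $e_j\ge\kappa\lambda$ for all long $j$ and $s(V)\ge\kappa\lambda$ for all non-tight $V$. Let $\theta$ be the power of two with
$$\kappa\lambda/(4k)<\theta\le\kappa\lambda/(2k).$$
Put $F=\theta/t$. By (7), $F\le D_j$ for every paying $j$. The stage consists of three rounds:

1. Every long sender makes the move $(j,\theta,1)$.
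2. Every free sender makes the move $(j,t,1)$.
3. Every paying sender makes the move $(j,t,F)$.

The words "tight", "long" and so on keep the meaning they had at the start of the stage.

**Lemma 5.** *All these moves are safe, and the invariant holds after the stage.*

**Proof.** *Safety.* In rounds 1 and 3 it is enough to use $d(j|\neg W)\le e_j+s(W)+O(\log n)$ and $e_j\lesssim\theta=Ft$. By Lemma 3, non-tight sets still have slack $\gtrsim\lambda$ after round 1.

Consider a move of $j$ in round 2, and a set $W\ni j$. Suppose first that no set $W\cup X$ with $X\subset I\setminus W$ is tight. Repeated use of Lemma 3 shows that the current slack of $W$ is $\gtrsim\lambda$, so the condition for safety holds. Suppose now that such a set $W'=W\cup X$ is tight. Deficiencies have not grown, so (4) and Lemma 4 give
$$d(j|\neg W)\le d(W'\cap I|\neg W')+O(\log n)\lesssim t.$$
Thus all moves are safe.

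*The invariant.* Use a star for the final state and no mark for the initial one. Lemma 3 gives
$$s^*(W)\gtrsim\min\{s(W),t\}.$$
All final excesses are at most $t$, so $d^*(R|\neg W)\lesssim t+s^*(W)$. This proves the invariant for non-tight $W$.

Let $W$ be tight and nonempty. Then $s^*(W)\asymp s(W)\le t$. Call a set $R\subset W$ *critical* if it contains a subset $Q$ such that $Q$ has a long sender and $W\setminus Q$ is tight.

Suppose that $R$ is critical. Follow a chain from $W$ towards $W\setminus Q$, and stop as soon as a block $B$ has been deleted. This lets us assume that the long senders of $Q$ form exactly the block $B$. With $j$ as in (6),
$$D^*_R\,s(W)\ge D^*_B\,\sigma_B\ge D_{I_B}\frac{D_j}F\,\sigma_B\gtrsim\frac\lambda F\asymp t\gtrsim d^*(R|\neg W).$$

It remains to treat the non-critical sets. Their subsets are also non-critical. Consider a move of $j\in R$ that shortens $x_j$ by $\Delta_j$ and divides its budget by $f$. By (4) and (5), the deficiencies before and after this move satisfy
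$$d'(R|\neg W)\le\max\Bigl\{d(R|\neg W)-\Delta_j,\ \ d(R\setminus\{j\}|\neg W)+\frac\eta f\,d(R|\neg W)\Bigr\}+O(\log n).\tag{8}$$
All deficiencies given $\neg W$ are at most $(k+1)\lambda$. By induction over the moves of round 1, the deficiency of $R$ after that round is at most
$$\max_{Q\subset R}\bigl[d(Q|\neg W)-\Delta(Q)\bigr]+k(k+1)\eta\lambda+O(\log n).$$
Here $d$ refers to the initial state, and $\Delta_j$ is $e_j-\theta$ for long $j$ and $0$ for short $j$.

If $Q$ has no long sender, then by (2) the bracket is at most $o(\lambda)$. Otherwise $W\setminus Q$ is not tight, and by (2) the bracket is at most $k\theta-\kappa\lambda+o(\lambda)<0$. So, with $\eta$ small enough in round 1, every non-critical $R$ has deficiency at most $\theta/3$ after that round.

In rounds 2 and 3 each move shortens a string by $\theta-t\ge\theta/2$. The first term of the maximum in (8) is therefore negative, and
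$$d'(R|\neg W)\le d(R\setminus\{j\}|\neg W)+d(R|\neg W)/f+O(\log n).$$
After the move, the budget of $R$ equals $D_R/f\ge D_{R\setminus\{j\}}$. So the move preserves the bounds $d(R|\neg W)\lesssim D_R\,s(W)$, with the current budgets, for all non-critical $R$ at once. These bounds held after round 1, which changed no budget. Hence they hold at the end. $\square$

The last step is where the advice of different senders adds up: their contraction factors multiply. It resembles the tensorization of strong data processing inequalities [PW17].

**The number of stages is bounded.** Associate with a stage the triple
$$\bigl(\#\{j:e_j>0\},\quad\#\text{tight sets}+\#\text{short senders}+\#\text{rich senders},\quad|I|\bigr),$$
with $I=\emptyset$ in Case 1. We show that it decreases lexicographically from each stage to the next. Case 1 decreases the first coordinate, and Case 2 leaves it unchanged.

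After Case 2 the new value of $\lambda$ is $t$. No set becomes tight, no sender becomes short, and no sender becomes rich. Moreover, $t$ has the order of one of the numbers in (7):

- If $t\asymp s(W)$ for a tight $W$, then $W$ stops being tight.
- If $t\asymp e_j$ for a short $j$, then $j$ becomes long.
- If $t\asymp\lambda/D_j$ for a paying $j$, then $j$ becomes poor.

So if the second coordinate does not decrease, then $t\asymp D_{I_B}\sigma_B$ for some block $B$. In this situation the next stage is again of Case 2. It has the same blocks, listed in the same order, and the numbers $\sigma_B$ keep their orders of magnitude. Dividing (6) by $F$ shows that no initial segment gets longer. The segment with $D_{I_B}\sigma_B\asymp t$ gets shorter. Thus $|I|$ decreases.

**End of the proof of Theorem 2(ii).** After a number of stages bounded in terms of $k$, all excesses are zero. Put $a'_j=x_j$. By Lemma 3, $K(a|a')=O(\log n)$.

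In each move the new excess has one of three forms. It is zero, or a power of two within a constant factor of the old excess, or the old excess divided by a power of two not exceeding $2^h$. So, given $r_j$ and the current string, the numbers $\ell'$ and $g$ are described by $O(\log(h+2))$ bits. By Lemma 2, a move that divides the budget by $f$ costs $\log f+O(\log(h+2))$ bits of advice in all. The product of the factors $f$ used by sender $j$ is at most $2^{h_j}$. Therefore
$$K(a'_j|a_j,r_j)\le h_j+O(\log(h+2)).$$
All constants are independent of $c$, which gives the required contradiction. $\square$

## 4. Proofs of the corollaries

**Proof of Corollary 1.** For a tuple with profile $P$,
$$r(W)-K(a_W|a_{\neg W})=m\sum_{E\in\mathcal H,\ E\cap W\ne\emptyset}\Bigl(1-\frac{|E\cap W|}{|E|}\Bigr)+|W|\lceil C\log n\rceil+O(\log n).$$

Assume (b), and put $h_j=\lceil\gamma_j\log n\rceil+C'$ for a large constant $C'$. We check the hypothesis of Theorem 2(ii).

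If $W$ splits some $E\in\mathcal H$, the difference above is at least $m/k$. This exceeds $2^{-C'}n+c\log n$ for large $m$, so the hypothesis holds. Otherwise
$$d(R|\neg W)=m\cdot\#\{E\in\mathcal H:E\subset R\}+O(\log n).$$
So either $d(R|\neg W)=O(\log n)$, or $R$ contains a member of $\mathcal H$ and $2^{h(R)}\ge n$. In both cases the hypothesis holds for large $C$. This proves (a).

Now assume that $\gamma(E)<1$ for some $E\in\mathcal H$. Apply Theorem 2(i) with $W=[k]$ and $h_j=\lceil(\gamma_j+\beta)\log n\rceil$, for a small $\beta>0$. All rates are at least $m$, so $\mu=m$. We obtain $K(a|a')\ge n^{\Omega(1)}$, and (a) fails. $\square$

**Proof of Corollary 2.** (a) We may assume that $r_j=O(n)$. Apply Theorem 2(ii) with $h_j=\lceil\log n\rceil$, and add $r_j$ to the advice.

(b) Take $\varepsilon$ from Lemma 1 for $k=2$. We may assume that $\Delta\le n/200$, since otherwise the bound is trivial. Put $D=\lfloor n/(96\Delta)\rfloor$, and let $h$ be the largest integer with
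$$2^{h+1}\cdot50\Delta/n\le\varepsilon D.$$
Then $h=2\log(n/\Delta)-O(1)$, and we may assume that $h\ge0$.

The interval $[n/4,n/2]$ contains at least $n/(50\Delta)$ multiples $p$ of $10\Delta$. The windows $[p-3\Delta,p+3\Delta]$ are disjoint. So for one of them, the number of strings $z$ with $K(z|x)\le h$ and length in the window is at most $\varepsilon D$ on average over $x\in\{0,1\}^n$. Let $L_1(x)$ consist of the first $D$ such strings in order of enumeration. Let $N_1$ be the set of those $x$ that have more than $D$ such strings. Its density is at most $\varepsilon$.

Apply Lemma 1 with
$$n_1=n_2=n,\quad E=\{1,2\},\quad R=\{1\},\quad m_E=n-p,\quad r_1=p+3\Delta,\quad\delta=6\Delta .$$
This is allowed, since $4\delta D\le n/4$. We get strings $a,b$ with $K(a|b)=p+O(\log n)$.

Let $z$ be as in the statement. For large $c$,
$$K(z|b)\ge K(a|b)-K(a|z,b)-O(\log n)>p-2\Delta,$$
and the length of $z$ lies in the window. If $K(z|a)\le h$, then $z\in L_1(a)$. Then (1) gives $K(z|b)\le p-3\Delta+O(\log n)$, a contradiction. $\square$

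## 5. Conclusion

The sufficient condition holds for all tuples. We have proved its necessity only in the worst case over parity profiles, and in full strength only for rates at least of the order of the numbers $m_E$. It would be interesting to find the exact condition for other profiles. The first open case is that of three strings with a common part and independent private parts. We also do not know whether the term $O(\log(h+2))$ can be replaced by a constant, or whether encoders running in polynomial time can share their advice in the same way.
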